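# EXACT ORDER OF THE UNIFORM ERROR OF GENERALIZED KERNEL ESTIMATORS OF QUANTILE DENSITY

Claude

*Autonomous unpublished manuscript*

The uniform error of a generalized kernel estimator of a positive, continuous quantile density $q$ is compared with a deterministic functional of the kernel. For signed kernels that use only central order statistics, the two are always of the same order in probability if and only if $q$ has a locally square-integrable weak derivative. Under a regularity condition on the tails, the upper bound extends to all kernels and all weighted uniform norms, and the lower bound extends if and only if $q$ satisfies a Hardy-type inequality. For the boundary-modified Bernstein polynomial estimator and twice continuously differentiable $q$, the consistency threshold, the exact rate and the limiting constant are obtained on interior intervals.

*AMS subject classifications.* Primary 62G07, 62G20; secondary 62G30, 60E15.

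*Key words and phrases.* Quantile density function, kernel, spacings, canonical process, Hardy inequality.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random variables with cdf $F$ and quantile function $Q=F^{-1}$. It is assumed throughout that the *quantile density* function (qdf) $q=Q'$ exists and is positive and continuous on $(0,1)$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics of the first $n$ observations and $\tilde Q_n(t)=X_{(\lceil nt\rceil)}$ for the empirical quantile function.

The qdf governs the asymptotic variance of sample quantiles. Its estimation goes back to the difference quotients of Siddiqui (1960) and Bloch and Gastwirth (1968), and to the convolution estimators of Parzen (1979) and Falk (1986). Cheng (1995) brought convolution, Bernstein polynomial and other smoothers into the common form

$$\hat q_n(u)=\frac{d}{du}\int_0^1\tilde Q_n(t)K_n(u,t)\,d\mu_n(t),\qquad \int_0^1K_n(u,t)\,d\mu_n(t)=1. \tag{1.1}$$

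His Theorem 2.1 bounds the uniform error on a fixed closed subinterval of $(0,1)$, in probability, by the bias plus a multiple of

$$n^{-1/2}\Lambda_n^*\sqrt{\delta_n\log\delta_n^{-1}}+n^{-1/2}+n^{-1+o(1)}\Lambda_n^*. \tag{1.2}$$

Here $\delta_n$ is a localization radius of the kernel and $\Lambda_n^*$ is a local $L^1$ norm of $\partial K_n/\partial u$. The theorem assumes a twice differentiable qdf, the tail conditions of Csörgő and Révész (1978) and seven conditions on the kernel. The class (1.1) was studied further by Cheng and Parzen (1997), and Cheng (2002) gave almost sure error bounds.

Sharper results are known for particular smoothers. For convolution kernels see Csörgő, Deheuvels and Horváth (1991), the law of the logarithm of Xiang (1994), and the boundary correction of Franguridi (2022). For increments of the quantile process see Deheuvels and Mason (1992) and Viallon (2007). Jacobsen and Neumeyer (2026) give pointwise limit theory for local polynomial smoothers. We know of no result that determines the order of the error for a general kernel.

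Such a result is proved here. Theorem 2.1 replaces (1.2) by a functional that, together with the bias, bounds the error from *both* sides. The kernel need not be positive, localized or moment preserving. If it uses only central order statistics, as Cheng's kernels do, one locally square-integrable derivative of $q$ suffices and no tail condition is needed. Under two tail conditions, the kernel may use all order statistics and the error may be measured up to the endpoints. Theorem 2.2 shows that the smoothness condition and the second tail condition are necessary for these conclusions.

The theorems and two illustrations are given in Section 2. The proofs are in Section 3.

## 2. The main theorem.

Let $K_n$ be a nonrandom, possibly signed kernel. Suppose that the coefficients $p_{nj}(u)=\int_{((j-1)/n,\,j/n]}K_n(u,t)\,d\mu_n(t)$ are differentiable and sum to 1. Summation by parts in (1.1) gives

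$$\hat q_n(u)=\sum_{i=1}^{n-1}W_{ni}(u)\,[X_{(i+1)}-X_{(i)}],\qquad W_{ni}=\sum_{j>i}p_{nj}'. \tag{2.1}$$

Only this linear form is used below, so the theorems also cover difference quotients and local polynomial smoothers.

The error is measured by

$$\Delta_n=\|\hat q_n-q\|_n,\qquad \|f\|_n=\sup_{u\in U_n}\omega_n(u)|f(u)|,$$

where the set $U_n\subset(0,1)$ and the weight $\omega_n>0$ are nonrandom. The choice $\omega_n=1/q$ gives the relative error. A *scheme* is any sequence of estimators (2.1) and norms for which $\|q\|_n$ and all $\|W_{ni}\|_n$ are finite. It is *interior* if, for some $\varepsilon>0$ and all large $n$, $W_{ni}$ vanishes on $U_n$ whenever $i/n\notin[\varepsilon,1-\varepsilon]$.

Let $\ell(u)=\log[u/(1-u)]$ and $\psi=\log q\circ\ell^{-1}$, so that $\psi'(\ell(u))=u(1-u)q'(u)/q(u)$. The following conditions on the qdf will be used.

$\mathrm F_1$ (SMOOTHNESS). On each closed subinterval of $(0,1)$, $q$ is absolutely continuous and $q'$ is square integrable.

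$\mathrm F_2$ (TAIL REGULARITY). $\mathrm F_1$ holds, and $\psi'=a+\chi$ with $a$ bounded and Lipschitz on $\mathbb R$ and $\chi\in L^2(\mathbb R)$.

$\mathrm F_3$ (HARDY CONDITION). There is a constant $C_0$ such that, for all $0<s<t<1$,

$$\int_s^tq^2(u)\,du\le C_0\big[s(1-s)q^2(s)+t(1-t)q^2(t)\big].$$

Given $\mathrm F_1$, condition $\mathrm F_2$ holds if $u(1-u)q'/q$ and $u^2(1-u)^2q''/q$ are bounded near 0 and 1. Suppose that $q(u)$ and $q(1-u)$ vary regularly at 0 with indices $-\beta_0$ and $-\beta_1$. By Karamata's theorem, $\mathrm F_3$ then holds exactly when neither $\beta_j$ equals $\frac12$ and at least one exceeds $\frac12$. The normal, exponential, logistic, Cauchy and Pareto laws satisfy all three conditions. The uniform law satisfies $\mathrm F_2$ but not $\mathrm F_3$.

Put $t_i=i/(n+1)$, $s_i=Q(t_{i+1})-Q(t_i)$ and $\bar q_n=\sum_is_iW_{ni}$. Thus $\bar q_n$ is the estimator computed from the noiseless sample $Q(t_1),\dots,Q(t_n)$. With independent standard exponential variables $E_i$, define

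$$d_n=\|\bar q_n-q\|_n,\qquad \Gamma_n=\mathbb E\Big\|\sum_{i=1}^{n-1}(E_i-1)s_iW_{ni}\Big\|_n .$$

**THEOREM 2.1.** *Let $\eta>0$.*

(i) *Under $\mathrm F_1$, there is a constant $C=C(q,\varepsilon,\eta)$ such that, for every interior scheme and all large $n$,*

$$C^{-1}(\Gamma_n+d_n)\le\Delta_n\le C(\Gamma_n+d_n) \tag{2.2}$$

*with probability at least $1-\eta$.*

(ii) *Under $\mathrm F_2$, the upper bound holds in the same sense for every scheme, with $C=C(q,\eta)$. Under $\mathrm F_2$ and $\mathrm F_3$, both bounds do.*

Whenever (2.2) holds, $\Delta_n=O_p(r_n)$ if and only if $\Gamma_n+d_n=O(r_n)$. Likewise, uniform consistency in probability is equivalent to $\Gamma_n+d_n\to0$. The hypotheses of Cheng (1995) imply $\mathrm F_1$ and make the scheme interior. In that setting, therefore, no valid stochastic bound is of smaller order than $\Gamma_n+d_n$.

The functional $\Gamma_n$ has a geometric description. Let $\mathcal W_n\subset\mathbb R^{n-1}$ consist of the vectors $\pm\omega_n(u)(s_iW_{ni}(u))_i$, $u\in U_n$. Symmetrization and the theorem of Talagrand (1994) on canonical exponential processes give, up to absolute constants,

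$$\Gamma_n\asymp\gamma_2(\mathcal W_n,|\cdot|_2)+\gamma_1(\mathcal W_n,|\cdot|_\infty).$$

Here $\gamma_\alpha(\mathcal W,\cdot)=\inf\sup_{w\in\mathcal W}\sum_{j\ge0}2^{j/\alpha}\operatorname{dist}(w,T_j)$, the infimum being over subsets $T_j\subset\mathcal W$ with $\#T_0=1$ and $\#T_j\le2^{2^j}$.

**THEOREM 2.2.** *Let $U_n=U$ be a fixed closed subinterval of $(0,1)$, and let $\omega_n=1$.*

(i) *If $\mathrm F_1$ fails, then $\Delta_n/(\Gamma_n+d_n)\to\infty$ in probability for some interior scheme.*

(ii) *If $\mathrm F_3$ fails, then $\Delta_n/(\Gamma_n+d_n)\to0$ in probability for some scheme.*

The kernels in Theorem 2.2 are signed and depend on $q$. Necessity of $\mathrm F_2$ is not claimed.

For the exact constant and an almost sure bound, set

$$M_n=\mathbb E\Big\|\sum_iE_is_iW_{ni}-q\Big\|_n,\qquad \sigma_n=\Big\|\Big(\sum_is_i^2W_{ni}^2\Big)^{1/2}\Big\|_n,\qquad \kappa_n=\max_i\|s_iW_{ni}\|_n .$$

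By Lemma 3.1 below and the triangle inequality, $(\Gamma_n+d_n)/3\le M_n\le\Gamma_n+d_n$.

**THEOREM 2.3.** *Under $\mathrm F_1$, every interior scheme satisfies $\Delta_n=M_n+O_p(\sigma_n)$ and*

$$\Delta_n=M_n+O\big(\sigma_n\sqrt{\log n}+\kappa_n\log n\big)\quad\text{almost surely}.$$

*If also $\psi'\in L^2(\mathbb R)$, the first relation holds for every scheme.*

In these cases $\Delta_n/M_n\to1$ in probability as soon as $\sigma_n=o(\Gamma_n+d_n)$.

These quantities can be evaluated when the kernel has a bandwidth $h=h_n\to0$. Let $U_n=U$ be a nondegenerate closed subinterval of $(0,1)$ and let $\omega_n=1$. Suppose that $W_{ni}(u)=W_n(u,i/n)$, where $W_n(u,t)$ is continuously differentiable in $u$ and vanishes for $t\notin[\varepsilon,1-\varepsilon]$. Assume the following, uniformly in $u\in U$.

$\mathrm W_1$. The total variation of $W_n(u,\cdot)$ is $O(1/h)$, and
$$|W_n(u,t)|+h|\partial_uW_n(u,t)|\le Ch^{-1}(1+|t-u|/h)^{-2}.$$

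$\mathrm W_2$. $hW_n(u,u+hx)\to H(u,x)$ locally uniformly in $x$, where $H$ is continuous, $H(u,0)>0$ and $\int H(u,x)\,dx=1$.

**COROLLARY 2.1.** *Under $\mathrm F_1$, $\mathrm W_1$ and $\mathrm W_2$, the condition $nh/\log n\to\infty$ is necessary for $\Delta_n\to0$ in probability and sufficient for $\Delta_n\to0$ almost surely. Suppose that it holds, and put*

$$\alpha_n^2=\frac{2\log(1/h)}{nh},\qquad \nu^2(u)=q^2(u)\int H^2(u,x)\,dx .$$

*Then $\Gamma_n\sim\alpha_n\max_U\nu$ and, uniformly on $U$,*

$$\bar q_n(u)=\int q(t)W_n(u,t)\,dt+O(1/(nh)). \tag{2.3}$$

*If moreover $(\bar q_n-q)/\alpha_n\to\beta$ uniformly on $U$, then $\Delta_n/\alpha_n\to\max_U(|\beta|+\nu)$ in probability.*

A first illustration is convolution with a compactly supported, continuously differentiable kernel $K$ with $\int K=1$ and $K(0)>0$. Here $W_n(u,t)=h^{-1}K((t-u)/h)$ and $H(u,x)=K(x)$, and the familiar law of the logarithm is recovered in probability. The second illustration is the principal example of Cheng (1995).

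**EXAMPLE 2.1** (Boundary-modified Bernstein polynomial). Let $U\subset(\varepsilon,1-\varepsilon)$, $L=1-2\varepsilon$, $p=(u-\varepsilon)/L$ and $z_j=\varepsilon+jL/k$, where $k=k_n\to\infty$. The estimator is

$$\hat q_n(u)=\frac kL\sum_{j=0}^{k-1}[\tilde Q_n(z_{j+1})-\tilde Q_n(z_j)]\,\pi_j(p),\qquad \pi_j(p)=\binom{k-1}{j}p^j(1-p)^{k-1-j}.$$

Thus $W_n(u,t)=k\pi_j(p)/L$ for $z_j\le t<z_{j+1}$. Put $h=k^{-1/2}$ and $\varsigma^2(u)=(u-\varepsilon)(1-\varepsilon-u)$. The local limit theorem gives $W_n\le C/h$ and $\mathrm W_2$, with $H(u,\cdot)$ the $N(0,\varsigma^2(u))$ density.

The function $W_n(u,\cdot)$ is a unimodal density with a mode at $u$. Its first, second and fourth moments about $u$ are $(\varsigma^2)'(u)/(2k)$, $\varsigma^2(u)/k+O(k^{-2})$ and $O(k^{-2})$. Unimodality and the second moment give $W_n(u,t)|t-u|^3\le Ch^2$. Since $\pi_j'/\pi_j=[j-(k-1)p]/[p(1-p)]$, we also have $h|\partial_uW_n|\le C(1+|t-u|/h)W_n$. Hence $\mathrm W_1$ holds.

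Under $\mathrm F_1$, *the estimator is therefore uniformly consistent on $U$ if and only if $k=o(n^2/\log^2n)$.*

Now let $q$ be twice continuously differentiable. By the moments above and Taylor's formula, the integral in (2.3) equals $q+(\varsigma^2q')'/(2k)+o(1/k)$, uniformly on $U$. For $k\sim c\,(n/\log n)^{2/5}$, Corollary 2.1 yields

$$\Big(\frac n{\log n}\Big)^{2/5}\sup_{U}|\hat q_n-q|\ \longrightarrow\ \max_{U}\bigg\{\frac{|(\varsigma^2q')'|}{2c}+\frac{c^{1/4}\,q}{(5\sqrt\pi\,\varsigma)^{1/2}}\bigg\}$$

in probability. By Theorem 2.3 the left side is almost surely bounded. Cheng (1995) obtained the slower rate $(n^{-1}\log n)^{2/(5+6\delta)}$, $\delta>0$. The loss relative to second-order convolution kernels thus comes from the bound (1.2), and the estimator itself does not suffer it.

## 3. Lemmas and proofs.

The argument starts from the exponential representation of spacings [see Pyke (1965)]. Chernoff, Gastwirth and Johns (1967) used exponential variables in a similar way to linearize a single $L$-statistic. Here the whole vector of spacings is linearized, with a remainder that is controlled in every seminorm.

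Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The letters $c,C$ denote positive constants that may depend on $q$; subscripts indicate further dependence. For $v=(v_0,\dots,v_n)$, let $\bar v$ be the mean of its coordinates and let $v^\circ=(v_1,\dots,v_{n-1})$.

Let $E_0,\dots,E_n$ be independent standard exponentials, let $\xi_j=E_j-1$, and let $g$ denote a standard normal vector. The variables $V_i=\sum_{j<i}E_j/\sum_{j\le n}E_j$ are uniform order statistics, so for each $n$ we may take $X_{(i)}=Q(V_i)$. By the mean value theorem, there are $\tau_i\in[t_i,t_{i+1}]$ and $V_i^*\in[V_i,V_{i+1}]$ such that $s_i=q(\tau_i)/(n+1)$ and

$$D_i:=\frac{X_{(i+1)}-X_{(i)}}{s_i}=\frac{E_i}{1+\bar\xi}\,\frac{q(V_i^*)}{q(\tau_i)},\qquad 1\le i\le n-1. \tag{3.1}$$

For a bounded real function $y(u)$ and a bounded vector function $w(u)$, put

$$\Phi(z)=\sup_u|y(u)+\langle w(u),z\rangle|,\qquad N(z)=\sup_u|\langle w(u),z\rangle|, \tag{3.2}$$

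and let $\sigma=\sup_u|w(u)|$ and $\kappa=\sup_{u,i}|w_i(u)|$. With $y=\omega_n(\bar q_n-q)$ and $w_i=\omega_ns_iW_{ni}$,

$$\Delta_n=\Phi(D-\mathbf 1),\qquad d_n=\Phi(0),\qquad \Gamma_n=\mathbb EN(\xi^\circ),\qquad M_n=\mathbb E\Phi(\xi^\circ).$$

The lemmas hold uniformly over all pairs (3.2). The first collects known facts, valid in any dimension, with $\xi$ and $g$ of that dimension and $\mathbf e_i$ the coordinate vectors.

**LEMMA 3.1.** *With an absolute constant $C$:*

(a) $\sigma\le2\mathbb EN(g)\le4\mathbb EN(\xi)$.

(b) $\mathbb EN(Tg')\le\|T\|\,\mathbb EN(g)$ *for any rectangular matrix $T$ and standard normal vector $g'$.*

(c) $\mathbb EN((c_i\xi_i)_i)\le2\max_i|c_i|\,\mathbb EN(\xi)$, *and* $\mathbb E\max_i|\xi_i|N(\mathbf e_i)\le2\mathbb EN(\xi)$.

(d) $3\mathbb E\Phi(\xi)\ge\Phi(0)+\mathbb EN(\xi)$, *and* $\mathbb P\{\Phi(\xi)<t\,\mathbb E\Phi(\xi)\}\le Ct$ *for $t>0$.*

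(e) $\mathbb P\{|\Phi(\xi)-\mathbb E\Phi(\xi)|>C(\sigma\sqrt x+\kappa x)\}\le2e^{-x}$ *for $x>0$.*

PROOF. (a) The first inequality follows from $\mathbb E|\langle w,g\rangle|=\sqrt{2/\pi}\,|w|$. If $\xi'$ is an independent copy of $\xi$, then $\xi-\xi'$ has the law of $(\sqrt{2E_i}\,g_i)_i$ with independent factors. Jensen's inequality gives $2\mathbb EN(\xi)\ge\sqrt{\pi/2}\,\mathbb EN(g)$.

(b) The vector $\|T\|g$ has the law of $Tg'$ plus an independent centered normal vector. Apply Jensen's inequality.

(c) By convexity it suffices to take $c_i=\pm1$. The vector $(c_i\xi_i)$ is then a difference of two coordinate projections of $\xi$, and Jensen's inequality applies to each. For the second claim, average over independent random signs $c_i$. Given $\xi$, the average is at least $|\xi_i|N(\mathbf e_i)$ for every $i$.

(d) We have $\mathbb E\Phi(\xi)\ge\Phi(0)$ and $\mathbb E\Phi(\xi)\ge\mathbb EN(\xi)-\Phi(0)$, which gives the first claim. The small-ball inequality of Latała (1999) and Guédon (1999) states that any seminorm $S$ of a log-concave random vector satisfies $\mathbb P(S<t\,\mathbb ES)\le Ct$. It applies because $\Phi(\xi)$ is a seminorm of $(1,\xi)$.

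(e) This is the inequality of Bobkov and Ledoux (1997) for a Lipschitz function of independent exponentials whose gradient has Euclidean norm at most $\sigma$ and coordinates bounded by $\kappa$. □

Assume $\mathrm F_2$ in the next three lemmas. It implies

$$|\psi(x+y)-\psi(x)|\le C(|y|+|y|^{1/2}). \tag{3.3}$$

A compactly supported Lipschitz function can be moved from $\chi$ to $a$, so $\|\chi\|_2$ may be taken as small as we please.

Put $m_i=\min(i,n+1-i)$, $q_i=q(t_i)$ and $I_i=[\ell(t_i),\ell(t_{i+1})]$. The length of $I_i$ is $\log(1+1/i)+\log(1+1/(n-i))$, whence

$$\frac1{2m_i}\le|I_i|\le\frac3{m_i},\qquad \sum_im_i\Big(\int_{I_i}|\chi|\Big)^2\le3\|\chi\|_2^2. \tag{3.4}$$

By (3.3), $q$ varies by a bounded factor on each $[t_i,t_{i+1}]$. Let

$$\theta_i=1-\frac{q_i}{q_{i+1}}=1-\exp\Big(-\int_{I_i}\psi'\Big),\qquad\text{so that}\qquad |\theta_i|\le C\Big(\frac1{m_i}+\int_{I_i}|\chi|\Big) \tag{3.5}$$

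for any fixed decomposition in $\mathrm F_2$. The linear part of $D-\mathbf 1$ will be $A\xi$, where $A:\mathbb R^{n+1}\to\mathbb R^{n-1}$ is defined by

$$(Av)_i=v_i-\bar v+\theta_iB_i(v),\qquad B_i(v)=\sum_{j<i}(v_j-\bar v)=-\sum_{j\ge i}(v_j-\bar v).$$

**LEMMA 3.2.** *Under $\mathrm F_2$, $\|A\|\le C$ and $\mathbb EN(A\xi)\le C\,\mathbb EN(\xi^\circ)$. Under $\mathrm F_2$ and $\mathrm F_3$, also $\mathbb EN(\xi^\circ)\le C\,\mathbb EN(A\xi)$.*

PROOF. We use Hardy's inequality in the weighted form of Copson (1927): for $\lambda_j>0$,

$$\sum_i\lambda_i\bigg(\frac{\sum_{j\le i}\lambda_jy_j}{\sum_{j\le i}\lambda_j}\bigg)^2\le4\sum_i\lambda_iy_i^2. \tag{3.6}$$

By (3.4) and (3.5), any real numbers $b_i$ satisfy

$$\sum_i\theta_i^2b_i^2\le C\Big(\sum_ib_i^2/m_i^2+\max_ib_i^2/m_i\Big). \tag{3.7}$$

Write $Av=v^\circ+Tv$. The Cauchy–Schwarz inequality gives $B_i(v)^2\le m_i|v|^2$. Inequality (3.6) with $\lambda_j=1$, applied from each end, gives $\sum B_i(v)^2/m_i^2\le8|v|^2$. Hence $\|T\|\le C$ and $\|A\|\le C$.

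Komlós, Major and Tusnády (1976) couple a sequence of independent centered exponentials with independent standard normals so that, for all $i$ and $x>0$, the maximal difference of the first $i$ partial sums exceeds $C\log i+x$ with probability at most $Ce^{-cx}$. Apply this coupling independently to the first $\lceil n/2\rceil$ coordinates of $\xi$ and, in reverse order, to the others. Then $\delta=\xi-g$ satisfies $\mathbb E\bar\delta^2\le Cn^{-3/2}$ and $\mathbb EB_i(\delta)^2\le C\sqrt{m_i}$. By (3.4) and (3.5), $\mathbb E|T\delta|^2\le C$. Lemma 3.1(a) and (b) now give

$$\mathbb EN(T\xi)\le\mathbb EN(Tg)+\sigma\,\mathbb E|T\delta|\le C\,\mathbb EN(g^\circ). \tag{3.8}$$

Since $\mathbb EN(g^\circ)\le2\mathbb EN(\xi^\circ)$, the upper bound follows.

Under $\mathrm F_3$ we construct a bounded right inverse of $A$. Since $(n+1)t_i(1-t_i)\le m_i$, condition $\mathrm F_3$ implies

$$\sum_{j=i}^{i'}q_j^2\le C(m_iq_i^2+m_{i'}q_{i'}^2),\qquad 1\le i\le i'\le n .$$

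Let $p$ minimize $m_iq_i^2$ over $1\le i\le n$, and let $J_i$ be the set of integers between $p$ and $i$ inclusive. Then

$$H_i:=\sum_{j\in J_i}q_j^2\le Cm_iq_i^2. \tag{3.9}$$

Given $z\in\mathbb R^{n-1}$, define $b_1,\dots,b_n$ by $b_p=0$ and $q_{i+1}b_{i+1}-q_ib_i=q_{i+1}z_i$. Set $b_0=b_{n+1}=0$ and $v_j=b_{j+1}-b_j$ for $0\le j\le n$. Then $\bar v=0$, $B_i(v)=b_i$ and $Av=z$.

With $z_n=0$, we have $q_i|b_i|\le C\sum_{j\in J_i}q_j|z_j|$. By Cauchy–Schwarz and (3.9), $b_i^2\le Cm_i|z|^2$. Also by (3.9),

$$\frac{b_i^2}{m_i^2}\le Cq_i^2\bigg(\frac1{H_i}\sum_{j\in J_i}q_j^2\,\frac{|z_j|}{q_j}\bigg)^2 .$$

Applying (3.6) with $\lambda_j=q_j^2$ on each side of $p$ gives $\sum b_i^2/m_i^2\le C|z|^2$. Now $v_0=b_1$, $v_n=-b_n$, and $v_i=z_i-\theta_ib_i$ for the other $i$. So (3.7) yields $|v|\le C|z|$.

The linear map $A^-:z\mapsto v$ thus satisfies $AA^-=I$ and $\|A^-\|\le C$. Lemma 3.1(b) and (a), applied to $N\circ A$, give

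$$\mathbb EN(g^\circ)=\mathbb EN(AA^-g^\circ)\le C\,\mathbb EN(Ag)\le C\,\mathbb EN(A\xi).$$

Combine this with (3.8) and $N(\xi^\circ)\le N(A\xi)+N(T\xi)$. □

**REMARK 3.1.** Condition $\mathrm F_3$ plays the part of the criterion of Muckenhoupt (1972) for weighted Hardy inequalities. The summation is anchored at the sample quantile with the smallest asymptotic variance, up to a constant factor.

For $z\in\mathbb R^{n-1}$, write $z=z^{\le m}+z^{>m}$, where the two parts retain the coordinates with $m_i\le m$ and $m_i>m$, respectively.

**LEMMA 3.3.** *Assume $\mathrm F_2$ and let $R=D-\mathbf 1-A\xi$.*

(a) *For each $\eta>0$ there are $m$ and $n_0$, not depending on $N$, such that $\mathbb P\{N(R^{>m})>\eta\,\mathbb EN(\xi^\circ)\}\le\eta$ for $n\ge n_0$.*

(b) *For each fixed $m$, $\sum_{m_i\le m}|R_i|=O_p(1)$.*

(c) *If $\psi'\in L^2(\mathbb R)$, then $|D-\mathbf 1-\xi^\circ|=O_p(1)$.*

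PROOF. Let

$$P_i=\frac1i\sum_{j<i}\xi_j\quad(1\le i\le n+1),\qquad P_i'=\frac1{n-i}\sum_{j>i}\xi_j\quad(0\le i\le n-1).$$

Let $\Omega_M$ be the event that all $1+P_i$ and $1+P_i'$ lie in $[1/M,M]$. By the strong law, $\inf_n\mathbb P(\Omega_M)\to1$ as $M\to\infty$. On $\Omega_M$ we have $E_i\le2Mm_i$ for $1\le i\le n-1$. For these $i$ put

$$Z_i=P_i-P_i',\qquad G_i=|P_i|+|P_i'|+|\bar\xi|+(1+E_i)m_i^{-1/2}.$$

Moment bounds for independent sums give $\mathbb EG_i^8\le Cm_i^{-4}$. Therefore

$$\mathbb E(E_i^2G_i^2)\le C/m_i,\qquad \mathbb E(E_i^2G_i^4)\le C/m_i^2. \tag{3.10}$$

Let $x_i=\ell(\tau_i)$ and $Y_i=\ell(V_i^*)-x_i$. For some $\vartheta_i\in[0,1]$,

$$\ell(V_i^*)=\log\frac{i(1+P_i)+\vartheta_iE_i}{(n-i)(1+P_i')+(1-\vartheta_i)E_i}.$$

Both $x_i$ and $\log[i/(n-i)]$ lie in $I_i$. Hence, on $\Omega_M$,

$$|Y_i|\le C_M\min(1,G_i),\qquad |Y_i-Z_i|\le C_MG_i^2. \tag{3.11}$$

By (3.1), $D_i=E_i\exp\lambda_i$, where $\lambda_i=\psi(x_i+Y_i)-\psi(x_i)-\log(1+\bar\xi)$. By (3.3), $|\lambda_i|\le C_M$ on $\Omega_M$.

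Let $\zeta_i=\int_{x_i}^{x_i+Y_i}\chi$. Let $\chi^*$ be the centered Hardy–Littlewood maximal function of $\chi$, and put $\chi_i=\inf_{I_i}\chi^*$. The definition of $\chi^*$, the inequality $\|\chi^*\|_2\le C\|\chi\|_2$ and (3.4) give

$$|\zeta_i|\le2(|Y_i|+|I_i|)\chi_i\le C_MG_i\chi_i\ \text{ on }\Omega_M,\qquad \sum_i\chi_i^2/m_i\le C\|\chi\|_2^2. \tag{3.12}$$

For (c), take $a=0$. On $\Omega_M$, $|D_i-E_i|\le C_ME_i(G_i\chi_i+|\bar\xi|)$. By (3.10) and (3.12), the sum of squares of these bounds has bounded expectation, which proves (c).

For (b), there are at most $2m$ indices, $D_i\le C_ME_i$ on $\Omega_M$, and $\mathbb E(A\xi)_i^2\le\|A\|^2$.

For (a), take a decomposition with $\|\chi\|_2\le1$ and write $a_i=a(x_i)$. The constants $C$ and $C_M$ below do not depend on the decomposition. On $\Omega_M$ we have $|\zeta_i|\le|Y_i|^{1/2}\le C_M$, so

$$|\exp\lambda_i-\exp(\lambda_i-\zeta_i)|\le C_M|\zeta_i|.$$

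Moreover, $\lambda_i-\zeta_i=\int_{x_i}^{x_i+Y_i}a-\log(1+\bar\xi)$. By (3.11), this quantity is bounded by $C_{M,a}\min(1,G_i)$ and differs from $a_iZ_i-\bar\xi$ by at most $C_{M,a}G_i^2$. Consequently, on $\Omega_M$,

$$|D_i-E_i(1+a_iZ_i-\bar\xi)|\le E_i\,(C_MG_i\chi_i+C_{M,a}G_i^2). \tag{3.13}$$

Next we compare $a_iZ_i$ with $\theta_iB_i(\xi)$. Expanding the exponential in (3.5), and computing $B_i(\xi)$ directly, we obtain

$$\Big|\theta_i-\frac{(n+1)a_i}{i(n-i)}\Big|\le\frac{C_a}{m_i^2}+C\int_{I_i}|\chi|,\qquad \frac{n+1}{i(n-i)}B_i(\xi)=Z_i+\frac{P_i-\xi_i}{n-i}.$$

Since $\mathbb EB_i(\xi)^2\le m_i$,

$$\mathbb E[\theta_iB_i(\xi)-a_iZ_i]^2\le C_am_i^{-2}+Cm_i\Big(\int_{I_i}|\chi|\Big)^2. \tag{3.14}$$

Define $S_i=a_i\xi_iZ_i$, and define $r$ by $R=S-\bar\xi\,\xi^\circ+r$. By (3.4), (3.10) and (3.12)–(3.14),

$$\mathbb E\big[|r^{>m}|^2\,1_{\Omega_M}\big]\le C_M\|\chi\|_2^2+C_{M,a}/m. \tag{3.15}$$

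By Lemma 3.1(a), $N(r^{>m})\le4|r^{>m}|\,\mathbb EN(\xi^\circ)$.

Because $Z_i$ does not involve $\xi_i$, the vector $S^{>m}$ has the form $\sum_{i\ne j}\xi_i\xi_jf_{ij}$ with nonrandom vectors $f_{ij}$. The decoupling inequality [Foucart and Rauhut (2013), Theorem 8.11] states that, for an independent copy $\xi'$ of $\xi$,

$$\mathbb EN\Big(\sum_{i\ne j}\xi_i\xi_jf_{ij}\Big)\le4\,\mathbb EN\Big(\sum_{i\ne j}\xi_i\xi_j'f_{ij}\Big).$$

Condition on $\xi'$ and apply Lemma 3.1(c). This gives

$$\mathbb EN(S^{>m})\le8\|a\|_\infty\,\mathbb E\max_{m_i>m}|Z_i|\ \mathbb EN(\xi^\circ)\le32\|a\|_\infty m^{-1/2}\,\mathbb EN(\xi^\circ). \tag{3.16}$$

The last step is Doob's $L^2$ inequality for the reverse martingales of sample means.

Finally, $\mathbb EN((\xi^\circ)^{>m})\le\mathbb EN(\xi^\circ)$ and $\bar\xi\to0$ in probability. Choose $M$ large, then $\|\chi\|_2$ small, then $m$ large, and then $n_0$ large. Part (a) follows from (3.15), (3.16) and Markov's inequality. □

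The remainder is not small on the extreme spacings. The next lemma shows that it cannot produce cancellation there.

**LEMMA 3.4.** *Assume $\mathrm F_2$. For each $m$ and $\eta>0$ there is $c>0$ such that, for all large $n$, all $w\in\mathbb R^{n-1}$ and all real $y$,*

$$\mathbb P\Big\{|y+\langle w,D\rangle|<c\max_{m_i\le m}|w_i|\Big\}\le\eta .$$

PROOF. Suppose that the maximum is positive and attained at $i\le m$; the other end is symmetric. Write $\langle w,D\rangle=\sum_jc_jQ(V_j)$. Then $\sum_{j\le i}c_j=-w_i/s_i$, so $|c_j|s_i\ge|w_i|/m$ for some $j\le m$. Fix this $j$, and let $V_0=0$.

For $K=K(m,\eta)$ large enough, the event

$$K^{-1}\le(n+1)V_j\le K,\qquad (n+1)(V_{j+1}-V_{j-1})\ge K^{-1}$$

has probability at least $1-\eta/2$ for all large $n$, since both quantities have gamma limits. On the indicated range of $V_j$, (3.3) gives $q\ge c'q(\tau_i)=c'(n+1)s_i$, with $c'=c'(q,K,m)>0$. So $c_jQ$ is monotone there, with absolute slope at least $c'(n+1)|w_i|/m$.

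Given the other order statistics, $V_j$ is uniform on $(V_{j-1},V_{j+1})$. The values of $V_j$ in the indicated range for which $|y+\langle w,D\rangle|<c|w_i|$ form an interval of length at most $2cm/[c'(n+1)]$. The probability in the lemma is therefore at most $\eta/2+2cmK/c'$. Take $c$ small. □

PROOF OF THEOREM 2.1. We first prove (ii) for an arbitrary pair (3.2), with $\Delta=\Phi(D-\mathbf 1)$ and $\rho=\Phi(0)+\mathbb EN(\xi^\circ)$. If $\rho=0$, then $\Delta=0$, so assume $\rho>0$.

Given $\delta>0$, take $m$ from Lemma 3.3(a) with $\eta=\delta$, and put $\kappa^*=\max_{m_i\le m}N(\mathbf e_i)$. By Lemma 3.3(a) and (b), there is $K=K(q,\delta)$ such that, for large $n$,

$$|\Delta-\Phi(A\xi)|\le N(R)\le\delta\rho+K\kappa^* \tag{3.17}$$

with probability at least $1-2\delta$. We have $\kappa^*\le\sigma\le4\rho$, and $\mathbb E\Phi(A\xi)\le C\rho$ by Lemma 3.2. Markov's inequality gives the upper bound.

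Now assume $\mathrm F_3$. Lemma 3.1(d), applied to $\Phi\circ A$, and Lemma 3.2 give $\mathbb E\Phi(A\xi)\ge c\rho$, and then

$$\mathbb P\{\Phi(A\xi)<3\delta\rho\}\le C\delta,$$

with $C$ independent of $\delta$. If $K\kappa^*\le\delta\rho$, (3.17) yields $\mathbb P(\Delta<\delta\rho)\le(C+2)\delta$.

If instead $K\kappa^*>\delta\rho$, choose $u$ with $\max_{m_i\le m}|w_i(u)|>\delta\rho/K$. Since $\Delta\ge|y(u)+\langle w(u),D-\mathbf 1\rangle|$, Lemma 3.4 yields $\mathbb P(\Delta<c''\delta\rho/K)\le\delta$ for some $c''=c''(q,\delta)>0$. Taking $\delta$ small proves the lower bound in both cases.

For (i), the pair $\Phi,N$ of the scheme involves only coordinates with $i/n\in[\varepsilon,1-\varepsilon]$. Let $q^*$ equal $q$ on $[\varepsilon/2,1-\varepsilon/2]$, and extend it continuously on each side by a multiple of $1/[u(1-u)]$. Then $q^*$ satisfies $\mathrm F_2$ with $a(x)=\tanh(x/2)$. It also satisfies $\mathrm F_3$, because $q^*\asymp1/[u(1-u)]$ and so $\int_s^t(q^*)^2\le C[s^{-1}+(1-t)^{-1}]$.

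Construct $D^*$ from $q^*$ and the same $V_i$. With probability tending to 1, $D^*$ and $D$ agree on the coordinates that matter. Apply the result just proved to $D^*$, keeping $\Phi$ and $N$ unchanged. □

PROOF OF THEOREM 2.2. Let $\phi$ be either a smooth function or the indicator of an interval, with compact support in $(0,1)$ and $\int\phi q\ne0$. Put

$$T_n=\sum_i\phi(i/n)[X_{(i+1)}-X_{(i)}],\qquad \bar T_n=\sum_i\phi(i/n)s_i,\qquad \hat q_n=q\,T_n/\bar T_n .$$

For large $n$, $\hat q_n$ is the derivative of $X_{(\lceil n/2\rceil)}+[Q(u)-Q(\tfrac12)]T_n/\bar T_n$. This is a combination of order statistics with coefficients summing to 1, so $\hat q_n$ has the form (1.1). It has $d_n=0$ and

$$\frac{\Delta_n}{\Gamma_n}=\frac{|T_n-\bar T_n|}{\mathbb E|\sum_i\phi(i/n)s_i\xi_i|}.$$

By the central limit theorem and boundedness of second moments, $\sqrt n$ times the denominator tends to $\sqrt{2/\pi}\,\|\phi q\|_2$. Summation by parts, continuity of $q$ and weak convergence of the uniform quantile process show that $\sqrt n(T_n-\bar T_n)$ converges in law to $-\int q\mathbb B\,d\phi$, where $\mathbb B$ is a Brownian bridge. Hence $\Delta_n/\Gamma_n$ converges in law to $\sqrt{\pi/2}\,r(\phi)|g_0|$, where $g_0$ is standard normal and

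$$r^2(\phi)=\operatorname{Var}\Big(\int q\mathbb B\,d\phi\Big)\Big/\|\phi q\|_2^2 .$$

If $\mathrm F_3$ fails, take $\phi=1_{[s,t)}$. The variance is at most $2s(1-s)q^2(s)+2t(1-t)q^2(t)$, so there is a sequence $\phi_l$ with $r(\phi_l)\to0$.

If $\mathrm F_1$ fails, then for some $\varepsilon<\frac12$ the ratio $|\int q\phi'|/\|\phi\|_2$ is unbounded over smooth $\phi$ with compact support in $(\varepsilon,1-\varepsilon)$. Otherwise the Riesz representation theorem would give $q$ a square-integrable weak derivative on every such interval. A small perturbation of $\phi$ ensures $\int\phi q\ne0$. The variable $\mathbb B(\varepsilon)+\mathbb B(1-\varepsilon)$ has variance $2\varepsilon$, and it has covariance $\varepsilon$ with each $\mathbb B(t)$, $\varepsilon\le t\le1-\varepsilon$. By Cauchy–Schwarz,

$$\operatorname{Var}\Big(\int q\mathbb B\,d\phi\Big)\ge\frac\varepsilon2\Big(\int q\phi'\Big)^2 .$$

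So there is a sequence $\phi_l$, supported in $(\varepsilon,1-\varepsilon)$, with $r(\phi_l)\to\infty$.

In both cases, use $\phi_{l(n)}$ at sample size $n$, with $l(n)\to\infty$ sufficiently slowly. □

PROOF OF THEOREM 2.3. Suppose that $\psi'\in L^2(\mathbb R)$. Lemma 3.3(c) gives

$$|\Delta_n-\Phi(\xi^\circ)|\le\sigma_n|D-\mathbf 1-\xi^\circ|=O_p(\sigma_n).$$

Lemma 3.1(e) and $\kappa_n\le\sigma_n$ give $\Phi(\xi^\circ)-M_n=O_p(\sigma_n)$. An interior scheme under $\mathrm F_1$ reduces to this case as in the proof of Theorem 2.1(i), with $q$ now extended by constants.

For the almost sure bound, let $r=K\sqrt{n^{-1}\log n}$ and $k=\lceil3nr\rceil$. If $K$ is a large constant, then with probability $1-O(n^{-2})$,

$$|\bar\xi|\le r,\qquad \max_i|V_i^*-\tau_i|\le r,\qquad \max_j\sum_{j\le i<j+k}E_i^2\le3k .$$

The first bound follows from Bernstein's inequality and the second from the Dvoretzky–Kiefer–Wolfowitz inequality. For the third, Markov's inequality for the twelfth central moment bounds the failure probability of each sum by $Ck^{-6}=O(n^{-3})$.

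On this event, for large $n$ and $i/n\in[\varepsilon,1-\varepsilon]$, (3.1) and Cauchy–Schwarz give

$$(D_i-E_i)^2\le C_\varepsilon E_i^2\Big(r^2+r\int_{\tau_i-r}^{\tau_i+r}q'(t)^2\,dt\Big).$$

For each $t$, the indices with $|\tau_i-t|\le r$ lie among $k$ consecutive integers. Summing over $i$ therefore gives at most $C_\varepsilon(nr^2+rk)\le C_\varepsilon\log n$. Thus $|\Delta_n-\Phi(\xi^\circ)|\le C_\varepsilon\sigma_n\sqrt{\log n}$ on this event. By Lemma 3.1(e) with $x=2\log n$,

$$\mathbb P\big\{|\Delta_n-M_n|>C_\varepsilon(\sigma_n\sqrt{\log n}+\kappa_n\log n)\big\}=O(n^{-2}).$$

This bound involves only the law of $\Delta_n$, so the Borel–Cantelli lemma applies to the original sample sequence. □

PROOF OF COROLLARY 2.1. Constants may now depend on the scheme. By $\mathrm W_2$, $N(\mathbf e_i)\ge c/(nh)$ whenever $i/n\in U$ and $n$ is large. The maximum of $l$ independent standard exponentials has mean at least $\log l$, so Lemma 3.1(c) gives $\Gamma_n\ge c\log n/(nh)$. By Theorem 2.1, consistency requires $nh/\log n\to\infty$. Assume this from now on.

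Since $i/n\in[t_i,t_{i+1}]$, any $f$ of bounded variation that vanishes off $[\varepsilon,1-\varepsilon]$ satisfies

$$\Big|\sum_is_if(i/n)-\int qf\Big|\le Cn^{-1}\operatorname{TV}(f). \tag{3.18}$$

This proves (2.3), and $\mathrm W_1$ and $\mathrm W_2$ then give $d_n\to0$.

Let $\mathbb G_n(u)=\sqrt{nh}\,\langle w(u),g^\circ\rangle$. By $\mathrm F_1$, $q$ has bounded variation on closed subintervals, and $ns_i/q(i/n)\to1$ uniformly there. Applying (3.18) to $f=qW_n(u,\cdot)W_n(u',\cdot)$ gives, uniformly,

$$\mathbb E\,\mathbb G_n(u)\mathbb G_n(u')=h\int q^2(t)W_n(u,t)W_n(u',t)\,dt+o(1).$$

So the variance tends uniformly to $\nu^2(u)$, and the covariance tends uniformly to 0 for $|u-u'|\ge h\log(1/h)$. By $\mathrm W_1$, $\mathbb E\,\mathbb G_n'(u)^2\le Ch^{-2}$.

Put $L_n=\sqrt{2\log(1/h)}$. We claim that, for every nondegenerate closed interval $I\subset U$,

$$L_n^{-1}\sup_I(\pm\mathbb G_n)\to\max_I\nu\quad\text{in mean}. \tag{3.19}$$

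We use Gaussian concentration and the Sudakov–Fernique comparison [Boucheron, Lugosi and Massart (2013), Chapters 5 and 13].

For the upper bound, divide $I$ into $O(1/h)$ intervals of length at most $h$. By the derivative bound, the supremum over each has expectation $O(1)$. Each supremum is also sub-Gaussian about its mean, with variance factor $\max_I\nu^2+o(1)$. Hence $\mathbb E\sup_I\mathbb G_n\le(\max_I\nu+o(1))L_n$.

For the lower bound, take points spaced $h\log(1/h)$ apart in a fixed subinterval $I'\subset I$. Comparison with independent normal variables gives $\mathbb E\sup_I\mathbb G_n\ge(\min_{I'}\nu-o(1))L_n$. Now shrink $I'$ to a maximizer of the continuous function $\nu$. Since $\sup_I\mathbb G_n$ has bounded variance, (3.19) follows.

Partitioning $U$ into finitely many short intervals, we deduce that, for every continuous $\beta$,

$$\mathbb E\sup_U|\beta+\mathbb G_n/L_n|\to\max_U(|\beta|+\nu). \tag{3.20}$$

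By $\mathrm W_1$ and $s_i=q(\tau_i)/(n+1)$, we have $\sum_i|w_{i+1}(u)-w_i(u)|\le C/(nh)$. Summation by parts and the coupling of Komlós, Major and Tusnády therefore give

$$\mathbb EN(\xi^\circ-g^\circ)\le C\log n/(nh)=o(\alpha_n).$$

For the last relation, consider $h\le n^{-1/2}$ and $h>n^{-1/2}$ separately.

Thus (3.20) yields $\Gamma_n\sim\alpha_n\max_U\nu$. Under the assumption on the bias, it also yields $M_n/\alpha_n\to\max_U(|\beta|+\nu)$. Finally, $\sigma_n=O((nh)^{-1/2})=o(\alpha_n)$ and $\kappa_n=O(1/(nh))$. Theorem 2.3 now gives both the limit in probability and the almost sure consistency. □

## REFERENCES

BLOCH, D. A. and GASTWIRTH, J. L. (1968). On a simple estimate of the reciprocal of the density function. *Ann. Math. Statist.* **39** 1083–1085.

BOBKOV, S. and LEDOUX, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* **107** 383–400.

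BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

CHENG, C. (1995). Uniform consistency of generalized kernel estimators of quantile density. *Ann. Statist.* **23** 2285–2291.

CHENG, C. (2002). Almost-sure uniform error bounds of general smooth estimators of quantile density functions. *Statist. Probab. Lett.* **59** 183–194.

CHENG, C. and PARZEN, E. (1997). Unified estimators of smooth quantile and quantile density functions. *J. Statist. Plann. Inference* **59** 291–307.

CHERNOFF, H., GASTWIRTH, J. L. and JOHNS, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* **38** 52–72.

COPSON, E. T. (1927). Note on series of positive terms. *J. London Math. Soc.* **2** 9–12.

CSÖRGŐ, M., DEHEUVELS, P. and HORVÁTH, L. (1991). Estimating the quantile-density function. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 213–223. Kluwer.

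CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

FALK, M. (1986). On the estimation of the quantile density function. *Statist. Probab. Lett.* **4** 69–73.

FOUCART, S. and RAUHUT, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, New York.

FRANGURIDI, G. (2022). Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

GUÉDON, O. (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika* **46** 165–173.

JACOBSEN, N. and NEUMEYER, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

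LATAŁA, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis* 123–127. Cambridge Univ. Press.

MUCKENHOUPT, B. (1972). Hardy's inequality with weights. *Studia Math.* **44** 31–38.

PARZEN, E. (1979). Nonparametric statistical data modeling (with comments). *J. Amer. Statist. Assoc.* **74** 105–131.

PYKE, R. (1965). Spacings (with discussion). *J. Roy. Statist. Soc. Ser. B* **27** 395–449.

SIDDIQUI, M. M. (1960). Distribution of quantiles in samples from a bivariate population. *J. Res. Nat. Bur. Standards Sect. B* **64** 145–150.

TALAGRAND, M. (1994). The supremum of some canonical processes. *Amer. J. Math.* **116** 283–325.

VIALLON, V. (2007). Functional limit laws for the increments of the quantile process; with applications. *Electron. J. Stat.* **1** 496–518.

XIANG, X. (1994). A law of the logarithm for kernel quantile density estimators. *Ann. Probab.* **22** 1078–1091.
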